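# Gain, Phase and Power Flow: Sharp Limits of gSCR-Based Stability Conditions for Identical Single-Loop Converters

Claude

*Autonomous unpublished manuscript*

**Abstract**—The decentralized gain–phase conditions of Huang *et al.* hold for all steady-state converter angles, including angles that no power flow within voltage limits can produce. This paper determines what can be gained by excluding such angles, for RL networks with a common R/X ratio. We derive a decentralized condition for heterogeneous converters that contains the gain–phase condition based on the generalized short-circuit ratio (gSCR). Besides the gSCR, it uses only voltage limits and local data. For identical converters that share an operating point at nominal voltage and satisfy a rank-one assumption, the condition is necessary and sufficient for stability with a network-independent margin. For current sources at unity power factor on lossless networks, synchronized by a slow, lightly damped phase-locked loop, we find the best possible improvement. Asymptotically, a gSCR-based test valid for all angles can at most halve the gain–phase threshold. If the infinite-bus voltages are at most $1+\delta$, the true threshold is an explicit fraction $c(\delta)\le\frac{3\sqrt3}{8}\sqrt\delta$ of it. Chain networks with exact power flows give the matching lower bound.

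**Index Terms**—Decentralized stability conditions, generalized short-circuit ratio, lower bounds, power converters, power flow, small-signal stability.

## I. Introduction

A system operator would like to certify many converters from their individual models and one number describing the grid. The usual number is the gSCR. If the converters are identical and their local $dq$ frames coincide, the system decouples, and the gSCR only has to exceed the critical short-circuit ratio of one converter [2]. Studies of phase-locked loop (PLL) interactions also use this small-angle approximation [3]. In a loaded network, however, the frames differ by the steady-state voltage angles.

Huang *et al.* [1] keep these angles in the model and eliminate them in the proof, since gains and phases are invariant under rotations. For a network with a common R/X ratio, this gives a decentralized test that needs only the gSCR [1, Cor. IV.2]. Later tests use Davis–Wielandt (DW) shells [4] or scaled relative graphs [5], which have the same invariance. Matrix multipliers [6], [7] and polar-coordinate transformations [8] reduce conservatism further. The full-multiplier test of [6], for example, checks an inequality on the admittance matrix of the given network.

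The closest works that use the network state are [9] and [10]. They give passivity-based certificates for devices with voltage droop, with quasi-static lines, in terms of the steady state of the incident lines. All of [1] and [4]–[10] give sufficient conditions. To our knowledge, it has remained open what gSCR is actually required when the network is unknown but must carry a power flow within voltage limits.

This paper studies that question in the model of [1, Cor. IV.2], including line dynamics. It makes four contributions.

1. We bound the effect of the angles through the power flow equations, independently of size and topology. For converters that share an operating point at nominal voltage, the bound is exact (Proposition III.2).
2. We obtain a decentralized condition for heterogeneous, open-loop stable converters that contains [1, Cor. IV.2] (Proposition IV.1).
3. We show that this condition is necessary for uniform stability when the converters are identical, share an operating point at nominal voltage, and satisfy a rank-one assumption (Theorem V.1).
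4. For current sources with a second-order PLL at unity power factor on lossless networks, we determine the critical gSCR and construct exponentially unstable networks below it (Theorem V.2).

Section II presents the model, and Section III derives the network bounds. Sections IV and V give the stability conditions and their limits. Section VI compares the thresholds, and Section VII concludes. The proofs are in the appendices.

*Notation:* We write $\mathrm{He}\,A=(A+A^*)/2$ and
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \Sigma=-jJ,\qquad P_\pm=\tfrac12(I\pm\Sigma).$$
The matrices $P_\pm$ are complementary orthogonal projections, and $e^{J\theta}=e^{j\theta}P_++e^{-j\theta}P_-$. For a pair $X_\pm$ of numbers or matrices, $X_e=(X_++X_-)/2$ and $X_o=(X_+-X_-)/2$.

## II. Modeling of Loaded Multi-Converter Systems

Buses $1,\dots,N$ host converters with capacities $S_i>0$, and the buses $k>N$ are infinite buses. The network consists of RL lines with a common R/X ratio $\epsilon$. After Kron reduction of the interior buses, let $B_{ik}=B_{ki}\ge0$ be the line susceptances and $\mathbf B_{\rm r}$ the grounded Laplacian. With $\mathbf S=\mathrm{diag}(S_i)$, put
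$$L=\mathbf S^{-1/2}\mathbf B_{\rm r}\mathbf S^{-1/2},\qquad \mathrm{gSCR}=\lambda_{\min}(L).$$

Let $V_k=v_ke^{j\theta_k}$ be the steady-state voltages and $\theta_{ki}=\theta_k-\theta_i$. Converter $i$ has the admittance $Y_i(s)$ in the frame aligned with $V_i$. As in [1], we assume that
$$\widetilde Y_i(s)=Y_i(s)\,[(s/\omega_0+\epsilon)I+J]$$
belongs to $\mathcal{RH}_\infty$, where $\omega_0$ is the nominal frequency. In the local frames, the closed loop of [1] is described by
$$M(s)=\mathrm{diag}(\widetilde Y_i(s))+L_+\otimes P_++L_-\otimes P_-,\qquad (L_\pm)_{ik}=L_{ik}e^{\pm j\theta_{ki}}.\tag{1}$$
The system is *stable* if $M^{-1}\in\mathcal{RH}_\infty$. A family of systems is *uniformly stable* if all its members are stable and $\|M^{-1}\|_\infty$ is bounded over the family.

The Hermitian matrices $L_+$ and $L_-$ both have the spectrum of $L$, and they coincide when the angles are equal. Their difference is restricted by the power flow. If converter $i$ injects the power $p_i+jq_i$ per unit of its capacity, then
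$$\sum_kB_{ik}\Big(1-\frac{V_k}{V_i}\Big)=S_iw_i,\qquad w_i:=\frac{(\epsilon+j)(p_i-jq_i)}{v_i^2},\tag{2}$$
where the sum includes the infinite buses.

**Assumption 1 (Voltage limits).** For some $E=1+\delta>1$, the converter buses satisfy $1\le v_i<E$ and the infinite buses satisfy $v_k\le E$.

The lower limit $1$ is a choice of base voltage. We call the profile *flat* if $v_i=1$ at all converter buses. No bound on the angles is assumed.

## III. Constraints Imposed by the Power Flow

### A. A bound for all networks

We call $(\alpha;g_1,\dots,g_N)$, with $\alpha\ge1$, a *wedge* of the network if
$$L_e\pm\alpha L_o\succeq\mathrm{diag}(g_i).\tag{3}$$
The inequality $\mathrm{gSCR}\ge g$ is the wedge $(1;g,\dots,g)$. The power flow provides wedges with $\alpha>1$.

**Lemma III.1.** *Let Assumption 1 hold and $\mathrm{gSCR}\ge g>0$. Take $\varphi=0$ or, if the profile is flat, any $\varphi$ with $E\cos\varphi>1$. Put*
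$$\beta=\frac{(E-\cos\varphi)^2}{E\cos\varphi-1},\qquad d_i=\frac{v_i\,\mathrm{Re}(e^{j\varphi}w_i)}{E-v_i\cos\varphi}.$$
*For every unit vector $x\in\mathbb C^N$ there are $G\ge g$ and $\xi,\chi\in\mathbb R$ such that*
$$x^*L_\pm x=G+(\xi\pm\chi)^2,\qquad \chi^2\le\beta\Big(G+\sum_id_i|x_i|^2\Big).\tag{4}$$
*Consequently, each $t\in[0,1]$ gives the wedge*
$$\alpha=\sqrt{1+t/\beta},\qquad g_i=(1-t)g-t\,d_i.\tag{5}$$

*Proof:* See Appendix A.

Angle differences consume reactive power, and the voltage limits restrict how much of it the infinite buses can deliver. The proof expresses this through two classical ideas: the modulus–phase splitting behind the diamagnetic inequality [11], and the supersolution method for Hardy inequalities [12].

### B. The bound is exact

Let $\mathcal N(g,E,w)$ be the class of networks of any size, together with a solution of (2), that satisfy Assumption 1 and have a flat profile, $\mathrm{gSCR}\ge g$, and $w_i=w$ for all $i$. Whenever we use this class, we assume
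$$|g-w|<Eg.\tag{6}$$
This says that one converter on a line with short-circuit ratio $g$ strictly meets the voltage limit. For $G\ge g$, define
$$\kappa(G)=\inf_{E\cos\varphi>1}\frac{E-\cos\varphi}{E\cos\varphi-1}\Big(EG-\mathrm{Re}\big[e^{j\varphi}(G-w)\big]\Big),\tag{7}$$
and let
$$\mathcal R=\big\{(\lambda_+,\lambda_-):\ \lambda_\pm=G+(\xi\pm\chi)^2,\ G\ge g,\ \xi\in\mathbb R,\ \chi^2\le\kappa(G)\big\}.$$
Finally, put $\bar\alpha=\sqrt{E/\delta}$ and, for $\alpha\ge1$,
$$g_0(\alpha)=\inf_{G\ge g}\big[G-(\alpha^2-1)\kappa(G)\big],\qquad \mathcal W_\alpha=\{\lambda:\lambda_e-\alpha|\lambda_o|\ge g_0(\alpha)\}.$$

**Proposition III.2 (Exact range of the network).**

i) *For every network in $\mathcal N(g,E,w)$ and every unit vector $x$, the pair $(x^*L_+x,\,x^*L_-x)$ lies in $\mathcal R$.*

ii) *We have $\mathcal R=\bigcap_{1<\alpha<\bar\alpha}\mathcal W_\alpha$. In particular, for these $\alpha$, (3) holds throughout the class with $g_i=g_0(\alpha)$.*

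iii) *For every $\lambda\in\mathcal R$ and $\varepsilon>0$, there are a chain network in $\mathcal N(g,E,w)$ and a unit vector $x$ with $\|(L_\pm-\lambda_\pm I)x\|<\varepsilon$ for both signs.*

*Proof:* See Appendix B.

## IV. Decentralized Stability Conditions

**Proposition IV.1 (Decentralized stability conditions).** *The system (1) is stable if, for each $\omega\in[0,\infty]$, there are a wedge (3) and a matrix $\Pi\in\mathbb C^{2\times2}$ such that*
$$\mathrm{He}\big[\Pi(\alpha I\pm\Sigma)\big]\succeq0,\qquad \mathrm{He}\big[\Pi(\widetilde Y_i(j\omega)+g_iI)\big]\succ0\quad\text{for all }i.\tag{8}$$

*Proof:* See Appendix C.

With the wedges (5), the operator announces $g$, $E$ and the frequency-dependent parameters $(t,\varphi,\Pi)$. Each converter then checks one $2\times2$ inequality per frequency, using its own admittance, voltage magnitude and power. Neither the topology nor the angles are needed. For $t=1$, the gSCR drops out as well.

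**Example 1 (The gain–phase test).** Take $\alpha=1$ and $g_i=g$. The gain condition of [1, Cor. IV.2] implies (8) with $\Pi=I$. Under the phase condition, all converter phases lie in an interval inside $(-\pi,\pi)$ of width less than $\pi$. Some $\psi\in[-\pi/2,\pi/2]$ is then at distance less than $\pi/2$ from all of them, and (8) holds with $\Pi=e^{-j\psi}I$.

For $\alpha=1$, the first condition in (8) forces $\Pi$ to commute with $J$. A larger $\alpha$ admits multipliers that treat the local $d$- and $q$-axes differently.

## V. Limits of Improvement

### A. A necessary and sufficient condition

Let all converters have the same $\widetilde Y$ and the same $w$.

**Assumption 2 (Rank one).** For each $\omega\in[0,\infty]$, there are real numbers $y_\pm$ such that $\widetilde Y(j\omega)-y_+P_+-y_-P_-$ has rank at most one and
$$y_e-\bar\alpha|y_o|\ge\max\{0,\ \mathrm{Re}\,w/\delta\}.$$

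This covers two standard single-loop models, in which only the synchronization angle is controlled.

- A current source of fixed magnitude with any PLL has $y_\pm=0$. It qualifies if $\mathrm{Re}\,w\le0$.
- A voltage source of fixed magnitude behind a reactance $X_f$ with R/X ratio $\epsilon$ has $y_\pm=1/X_f$ under any synchronization law, such as droop or virtual inertia. It qualifies if $\mathrm{Re}\,w\le\delta/X_f$.

**Theorem V.1.** *Let $\widetilde Y\in\mathcal{RH}_\infty$ and let (6) hold. Consider the following statements.*

a) *The converters are uniformly stable on $\mathcal N(g,E,w)$.*

b) *For all $\omega\in[0,\infty]$ and $\lambda\in\mathcal R$,*
$$\det\big(\widetilde Y(j\omega)+\lambda_+P_++\lambda_-P_-\big)\ne0.\tag{9}$$

c) *For each $\omega\in[0,\infty]$, (8) is feasible with $g_i=g_0(\alpha)$ for some $\alpha\in(1,\bar\alpha)$.*

*Then c) ⇒ a) ⇒ b). Under Assumption 2, the three statements are equivalent.*

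*Proof:* See Appendix D.

Condition (9) tests one converter on a grid whose two sequence components have different short-circuit ratios. The equal-angle test of [2] examines only the diagonal $\lambda_+=\lambda_-$ of $\mathcal R$.

### B. The critical gSCR of PLL-based converters

Let $\epsilon=0$, and let each converter be an ideal current source with $v_i=p_i=1$ and $q_i=0$, so that $w=j$. With a proportional–integral PLL,
$$Y(s)=\mathrm{diag}(0,-T(s)),\qquad T(s)=\frac{2\zeta\omega_ns+\omega_n^2}{s^2+2\zeta\omega_ns+\omega_n^2},\qquad 0<\zeta<\tfrac12.\tag{10}$$
Condition (6) now reads $g>(E^2-1)^{-1/2}$. Define
$$\tau=\frac{2\zeta}{\sqrt{1-4\zeta^2}},\qquad \nu=\frac{\omega_n/\omega_0}{\sqrt{1-4\zeta^2}},\qquad \Lambda(g)=\sup_{\lambda\in\mathcal R}\frac12\Big(\frac{1+\nu}{\lambda_+}-\frac{1-\nu}{\lambda_-}\Big),$$
$$c(\delta)=\frac12\max_{a\ge0}\Big(\frac1{1+a^2}-\frac1{1+(a+2\sqrt\delta)^2}\Big).$$
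The steepest slope of $1/(1+a^2)$ has magnitude $3\sqrt3/8$. Hence $c(\delta)\le\frac{3\sqrt3}{8}\sqrt\delta$, with asymptotic equality as $\delta\to0$.

The *critical gSCR* $g_\star$ is the supremum of the gSCR over the networks that satisfy (2) and Assumption 1 with a flat profile and $w_i=j$, and on which these converters are not stable.

**Theorem V.2.** *Consider the converters (10), and let $g>(E^2-1)^{-1/2}$.*

i) *If $\Lambda(g)<\tau$, every network in $\mathcal N(g,E,j)$ is stable, and Proposition IV.1 certifies this. If $\Lambda(g)>\tau$, some network in the class has poles in the open right half-plane.*

ii) *With $\delta_g=\sqrt{E^2-g^{-2}}-1$,*
$$c(\delta_g)\le g\,\Lambda(g)\le c(\delta)+\nu.$$

iii) *Let $\nu\le1$, and allow arbitrary angles without imposing (2). Then all networks with $\mathrm{gSCR}\ge g$ are stable if $g>(1+\nu)/(2\tau)$, and some are unstable if $g<(1+\nu)/(2\tau)$.*

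iv) *Let $g_{\rm GP}$ be the threshold required by [1, Cor. IV.2]. For fixed $\delta>0$, as $\zeta\to0$ and $\omega_n/\omega_0\to0$,*
$$\tau g_{\rm GP}\to1,\qquad \frac{g_\star}{g_{\rm GP}}\to c(\delta).$$

*Proof:* See Appendix E.

## VI. Comparison with Angle-Independent and Equal-Angle Analysis

The table lists the thresholds for (10). Its last column evaluates them for $\zeta=0.01$, $\omega_n=0.02\,\omega_0$ and $\delta=0.1$. The damping is deliberately small, to illustrate the limit in Theorem V.2.

| Analysis | Threshold | Limit of ratio to $g_{\rm GP}$ | Example |
|---|---|---|---|
| Gain–phase test [1] | $g_{\rm GP}$ | $1$ | about $50$ |
| Best gSCR test valid for all angles | $(1+\nu)/(2\tau)$ | $1/2$ | $25.5$ |
| Critical gSCR under voltage limits | $g_\star$ | $c(\delta)$ | in $[9.3,\,10.6]$ |
| Equal angles, as in [2] | $\nu/\tau$ | $0$ | $1$ |

The second row bounds every test that sees the network only through its gSCR and remains valid for all angles. This includes the gSCR-based DW-shell test of [4]. Proposition IV.1 passes this barrier and lowers the gain–phase threshold by the limiting factor $1/c(\delta)$, which is about $5.2$ for $\delta=0.1$ and $7.1$ for $\delta=0.05$. No valid test based on the same data can achieve a larger factor.

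The last row shows that the angles cannot be neglected. For every fixed $\delta>0$, the equal-angle threshold can underestimate the critical gSCR by an arbitrarily large factor. This happens even though all converters have the same controller, power and terminal voltage magnitude.

## VII. Conclusions

Voltage limits restrict the steady-state angles in a way that a decentralized test can exploit. For identical converters with a common operating point, a flat profile and Assumption 2, the resulting test is exact for uniform stability. For the PLL model (10), it is also sharp for stability itself, which settles how far the gain–phase threshold can be lowered for that model.

The lower bounds use several infinite buses and impose no thermal line limits. We do not claim necessity for heterogeneous converters or without Assumption 2. Those cases remain open, as do networks with loads or mixed R/X ratios.

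## Appendix A: Proof of Lemma III.1

Write $x_i=\sqrt{S_i}\,\rho_ie^{j\psi_i}$ with $\rho_i\ge0$, and let $\sum'$ run over the pairs $i<k\le N$. Put
$$G=\rho^\top\mathbf B_{\rm r}\rho\ge g,\qquad K=2{\sum}'B_{ik}\rho_i\rho_k(1-\cos\theta_{ki}).$$
Expanding the quadratic forms gives
$$x^*L_\pm x=G+\|u_\pm\|^2,\qquad (u_\pm)_{ik}=2\sqrt{B_{ik}\rho_i\rho_k}\,\sin\frac{\psi_k-\psi_i\pm\theta_{ki}}2.$$
Since $|\sin(a+b)-\sin(a-b)|\le2|\sin b|$, we have $\|u_+-u_-\|^2\le4K$. Defining $\xi\pm\chi=\|u_\pm\|$ gives $\chi^2\le K$.

To bound $K$, let $a_{ik}=E-v_k\cos(\theta_{ki}+\varphi)\ge0$, and note that $a_{ii}>0$. Multiply (2) by $v_ie^{j\varphi}/a_{ii}$ and take real parts:
$$\sum_kB_{ik}(a_{ik}/a_{ii}-1)=S_id_i.$$
Multiply by $\rho_i^2$, sum over $i$, and add $G$. This gives
$$\begin{aligned}G+\sum_id_i|x_i|^2&=\sum_{i\le N}\sum_kB_{ik}\rho_i^2\frac{a_{ik}}{a_{ii}}-2{\sum}'B_{ik}\rho_i\rho_k\\&\ge2{\sum}'B_{ik}\rho_i\rho_k\left(\sqrt{\frac{a_{ik}a_{ki}}{a_{ii}a_{kk}}}-1\right),\end{aligned}$$
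where we dropped the nonnegative terms with $k>N$ and used the arithmetic–geometric mean inequality. Thus (4) follows if the square root is at least $1+\ell/\beta$, where $\ell=1-\cos\theta_{ki}$.

If $\varphi=0$, then $\beta=E-1$ and
$$a_{ik}/a_{kk}=1+v_k\ell/(E-v_k)\ge1+\ell/\beta.$$
The same bound holds for $a_{ki}/a_{ii}$.

If the profile is flat, put $m_\varphi=(E\cos\varphi-1)/(E-\cos\varphi)$. Then $0<m_\varphi\le\cos\varphi\le1$, and
$$a_{ik}a_{ki}=(E-\cos\varphi)^2+2\ell(E\cos\varphi-1)+\ell^2\ge(E-\cos\varphi+m_\varphi\ell)^2.$$
Dividing by $a_{ii}a_{kk}=(E-\cos\varphi)^2$ gives the required bound.

Finally, (4) and $(\alpha^2-1)\beta=t$ imply
$$x^*(L_e\pm\alpha L_o)x=G+(\xi\pm\alpha\chi)^2-(\alpha^2-1)\chi^2\ge(1-t)g-t\sum_id_i|x_i|^2,$$
which proves (5). ∎

## Appendix B: Proof of Proposition III.2

*Part i).* The numbers $G,\xi,\chi$ in Appendix A do not depend on $\varphi$. Taking the infimum over $\varphi$ in (4) gives $\chi^2\le\kappa(G)$.

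*Part ii).* By (6), $|G-w|<EG$ for all $G\ge g$. Using $m_\varphi\le1$ for the lower bound and $\varphi=0$ for the upper bound, we obtain
$$0<EG-|G-w|\le\kappa(G)\le\delta G+\mathrm{Re}\,w.\tag{11}$$

A pair $\lambda$ lies in $\mathcal R$ exactly when some $G\in[g,\min\lambda_\pm]$ satisfies
$$\big(\sqrt{\lambda_+-G}-\sqrt{\lambda_--G}\big)^2\le4\kappa(G).$$
The left side is continuous and jointly convex in $(\lambda,G)$, and $\kappa$ is an infimum of affine functions. Hence $\mathcal R$ is closed and convex. It is also symmetric under $\lambda_o\mapsto-\lambda_o$.

On $\mathcal R$ we have $\lambda_e=G+\xi^2+\chi^2$ and $\lambda_o=2\xi\chi$. Letting $\xi\to\pm\infty$ with $\chi\ne0$ shows that every half-plane containing $\mathcal R$ is a lower bound on $\lambda_e$ by an affine function of $\lambda_o$. Therefore $\mathcal R$ is described by the inequalities
$$\lambda_e-\alpha|\lambda_o|\ge\inf_{\lambda'\in\mathcal R}(\lambda'_e-\alpha|\lambda'_o|),\qquad\alpha\ge0.$$

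For $\alpha\le1$ the infimum is $g$, so these inequalities follow from the one with $\alpha=1$. For $\alpha\ge1$, minimizing over $\xi$ shows that the infimum is $g_0(\alpha)$. In particular, $g_0$ is concave, being an infimum of affine functions of $\alpha$. By (11), $g_0(\alpha)=-\infty$ for $\alpha>\bar\alpha$, while for $1\le\alpha\le\bar\alpha$,
$$g_0(\alpha)\ge(1-t)g-t\,\mathrm{Re}\,w/\delta,\qquad t=(\alpha^2-1)\delta\in[0,1].\tag{12}$$
By concavity, the inequalities for $1<\alpha<\bar\alpha$ imply those at the two endpoints.

*Part iii).* Since $\kappa>0$, it suffices to treat points with $\chi^2<\kappa(G)$. We first find a real $h$ such that
$$|G-w+(\chi+jh)^2|<E(G-h^2).\tag{13}$$
For $\eta=\eta_1+j\eta_2$ in the closed unit disc, let
$$f(h,\eta)=E(G-h^2)-\mathrm{Re}\big[\eta\,(G-w+(\chi+jh)^2)\big].$$
This function is continuous, concave in $h$ and affine in $\eta$, and
$$\max_hf=EG-\mathrm{Re}[\eta(G-w)]-\chi^2\Big(\eta_1-\frac{\eta_2^2}{E-\eta_1}\Big).$$

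At $\eta=e^{j\varphi}$, the last bracket equals $(E\cos\varphi-1)/(E-\cos\varphi)$. The maximum is therefore positive on the unit circle: by (11) if $E\cos\varphi\le1$, and by $\chi^2<\kappa(G)$ otherwise. It is affine along every chord whose extension passes through the point $E$, so it is positive on the whole disc. As the disc is compact and convex, the minimax theorem [13] gives $\sup_h\min_\eta f=\min_\eta\max_hf>0$. This proves (13).

Fix a small $\Delta>0$. For $i=0,\dots,N+1$, set
$$S_i=e^{-2h\Delta i},\qquad V_i=e^{j\chi\Delta i},$$
and join consecutive buses by $B_{i,i+1}=\sqrt{S_iS_{i+1}}/\Delta^2$. Buses $0$ and $N+1$ are infinite buses. Tie each converter bus $i$ to its own infinite bus, of voltage $zV_i$, through the susceptance $\gamma S_i$, where
$$\gamma=G+\frac{2-2\cosh(h\Delta)}{\Delta^2},\qquad \gamma z=G-w+\frac{2-2\cos((\chi+jh)\Delta)}{\Delta^2}.$$
Substitution shows that (2) holds exactly with $w_i=w$. As $\Delta\to0$, we have $\gamma\to G-h^2$ and $\gamma z\to G-w+(\chi+jh)^2$. By (13), $\gamma>0$ and $|z|<E$ for small $\Delta$.

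The matrix $L$ is tridiagonal, with diagonal entries $G+2/\Delta^2$ and off-diagonal entries $-1/\Delta^2$. Thus $\mathrm{gSCR}\ge G\ge g$, and the network belongs to the class. For $x_i=e^{j\xi\Delta i}/\sqrt N$ and $1<i<N$,
$$(L_\pm x)_i=\Big(G+\frac{2-2\cos((\xi\pm\chi)\Delta)}{\Delta^2}\Big)x_i.$$
At $i=1$ and $i=N$, the error has modulus $1/(\Delta^2\sqrt N)$. Choosing first $\Delta$ small and then $N$ large proves the claim. ∎

## Appendix C: Proof of Proposition IV.1

By (3), the matrices $N_\pm=(L_e\pm\alpha L_o-\mathrm{diag}(g_i))/(2\alpha)$ are positive semidefinite, and
$$M=\mathrm{diag}(\widetilde Y_i+g_iI)+N_+\otimes(\alpha I+\Sigma)+N_-\otimes(\alpha I-\Sigma).$$
Adding the two signs of the first condition in (8) gives $\mathrm{He}\,\Pi\succeq0$. Hence, for all $\mu\ge0$,
$$\mathrm{He}\big[(I\otimes\Pi)(M(j\omega)+\mu I)\big]\succeq\mathrm{diag}\big(\mathrm{He}[\Pi(\widetilde Y_i(j\omega)+g_iI)]\big)\succ0.\tag{14}$$

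Since $M$ is real rational, $\det(M+\mu I)$ has no zero on the extended imaginary axis. Its winding number is therefore independent of $\mu$, and it is zero for large $\mu$. As $M\in\mathcal{RH}_\infty$, the argument principle gives $M^{-1}\in\mathcal{RH}_\infty$. ∎

## Appendix D: Proof of Theorem V.1

*c) ⇒ a).* Stability follows from Propositions III.2 and IV.1. A pair $(\alpha,\Pi)$ that works at one frequency also works in a neighborhood of it. By compactness, finitely many pairs cover $[0,\infty]$ with a common positive margin. Then (14) bounds the smallest singular value of $M(j\omega)$ from below, uniformly in $\omega$ and in the network.

*a) ⇒ b).* Suppose that the matrix in (9) has a unit null vector $u$. With $x$ from Proposition III.2 iii),
$$\|M(j\omega)(x\otimes u)\|=\Big\|\sum_\pm(L_\pm-\lambda_\pm I)x\otimes P_\pm u\Big\|<2\varepsilon.$$
Since $\varepsilon$ is arbitrary, this contradicts a).

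*b) ⇒ c) under Assumption 2.* For a vector $z\ne0$ and a matrix $X\succeq0$, define
$$m_z(X)=\inf\{f^*Xf:\ z^*f=1\}.$$
This is a scalar form of the shorted operator [14]. It is homogeneous, monotone and superadditive in $X$. By the Cauchy–Schwarz inequality,
$$Xf_0=z\quad\Longrightarrow\quad m_z(X)=1/(z^*f_0)>0.\tag{15}$$

Suppose that c) fails at $\omega$, and write $\widetilde Y(j\omega)=y_+P_++y_-P_--ab^*$. Let $\mathcal Z$ be the set of real pairs $\lambda$ at which the determinant in (9) vanishes. We show that $\mathcal Z$ meets $\mathcal R$.

*Step 1: $\mathcal Z$ meets each $\mathcal W_\alpha$.* Fix $\alpha\in(1,\bar\alpha)$ and write $g_0=g_0(\alpha)$. By (12) and Assumption 2,
$$k_\pm:=2(g_0+y_e\pm\alpha y_o)>0,$$
and hence also $g_0+y_\pm>0$. In the variables $\mu_\pm=\lambda_\pm+y_\pm$, the set $\mathcal W_\alpha$ is given by
$$(\alpha+1)\mu_\pm\ge(\alpha-1)\mu_\mp+k_\pm.\tag{16}$$
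On this set $\mu_\pm>0$, and membership in $\mathcal Z$ is equivalent to
$$\frac{b^*P_+a}{\mu_+}+\frac{b^*P_-a}{\mu_-}=1.\tag{17}$$

Consider the compact convex set of matrices $(\widetilde Y+g_0I)U$ with $U\succeq0$ and $\mathrm{tr}\,U=1$. Consider also the convex cone of matrices $-(\alpha I+\Sigma)Z_+-(\alpha I-\Sigma)Z_-$ with $Z_\pm\succeq0$. This cone is closed because $\alpha I\pm\Sigma\succ0$. If the two sets were disjoint, a strictly separating functional $\mathrm{Re}\,\mathrm{tr}(\Pi\,\cdot)$ would solve (8). They therefore intersect, which gives
$$ab^*U=P_+X_++P_-X_-,\qquad X_\pm=(g_0+y_\pm)U+(\alpha+1)Z_\pm+(\alpha-1)Z_\mp.$$

Write $P_\pm=e_\pm e_\pm^*$ with unit vectors $e_\pm$, and put $z=Ub$ and $a_\pm=e_\pm^*a$. Then $X_\pm e_\pm=\bar a_\pm z$. Since $X_\pm\succeq(g_0+y_\pm)U$, the equation $X_\pm e_\pm=0$ implies $Ue_\pm=0$. In particular, $z\ne0$, because $U\ne0$.

By (15), $m_z(U)=1/(b^*z)>0$, so $m_z(X_\pm)>0$. Moreover,
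$$e_\pm^*z=a_\pm/m_z(X_\pm).$$
For $a_\pm\ne0$, this is (15) with $f_0=e_\pm/\bar a_\pm$. For $a_\pm=0$, both sides vanish because $Ue_\pm=0$.

Set $\mu_\pm=m_z(X_\pm)/m_z(U)$. Expanding $b^*z$ in the basis $e_\pm$ gives (17). Furthermore,
$$(\alpha+1)X_\pm=(\alpha-1)X_\mp+k_\pm U+4\alpha Z_\pm,$$
so superadditivity gives (16). Thus $\mathcal I_\alpha:=\mathcal Z\cap\mathcal W_\alpha$ is nonempty.

*Step 2: the sets $\mathcal I_\alpha$ have a common point.* In the coordinates $r_\pm=1/\mu_\pm$, (16) becomes
$$0<r_\pm\le\frac{(\alpha+1)r_\mp}{\alpha-1+k_\pm r_\mp}.$$
Together with the origin, this is a compact convex set. Equation (17) is affine in $r$, does not depend on $\alpha$, and excludes the origin. The sets $\mathcal I_\alpha$ are therefore compact intervals, possibly single points, on one fixed line.

Suppose that $\mathcal I_{\alpha_1}$ and $\mathcal I_{\alpha_2}$ are disjoint for some $\alpha_1<\alpha_2$. For $\alpha\in[\alpha_1,\alpha_2]$, concavity of $g_0$ gives $\mathcal W_\alpha\subset\mathcal W_{\alpha_1}\cup\mathcal W_{\alpha_2}$. The connected set $\mathcal I_\alpha$ then meets exactly one of $\mathcal I_{\alpha_1}$ and $\mathcal I_{\alpha_2}$. By compactness of these two sets and continuity of $g_0$ on $(1,\bar\alpha)$, the two alternatives split $[\alpha_1,\alpha_2]$ into disjoint nonempty closed sets. This is impossible.

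Compact intervals that intersect pairwise have a common point. By Proposition III.2 ii), this point lies in $\mathcal Z\cap\mathcal R$, which contradicts b). ∎

## Appendix E: Proof of Theorem V.2

*Step 1: counting the unstable poles.* For (10), $\widetilde Y=-T\,[0\ \ 1]^\top[1\ \ s/\omega_0]$. The matrix determinant lemma gives
$$\det M(j\omega)=(\det L)^2\,T^N\det\big(T^{-1}I-jH(\omega)\big),$$
where
$$H(\omega)=\tfrac12\big[(1+\omega/\omega_0)L_+^{-1}-(1-\omega/\omega_0)L_-^{-1}\big].$$
Since $L_-=\overline{L_+}$, the Hermitian matrix $H(\omega)$ equals $H(0)+(\omega/\omega_0)R$, where $H(0)$ is purely imaginary and $R$ is real symmetric. With $u=\omega/\omega_n$,
$$T^{-1}(j\omega)=1-\frac{u^2(1-2j\zeta u)}{1+4\zeta^2u^2}.$$
For $\omega\ge0$, the real part vanishes only at $\omega_c=\nu\omega_0$. There it changes from positive to negative, and $T^{-1}=j\tau$.

Write $H_c=H(\omega_c)$, and suppose that
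$$\lambda_{\max}(H_c)<\tau/(4\zeta^2)\quad\text{and}\quad\det(H_c-\tau I)\ne0.\tag{18}$$
We claim that $\det M$ has $2n$ zeros in the open right half-plane and none on the extended imaginary axis, where $n$ is the number of eigenvalues of $H_c$ above $\tau$.

Testing $H_c$ on real vectors gives $\nu\lambda_{\max}(R)\le\lambda_{\max}(H_c)$. Hence $\lambda_{\max}(R)<\omega_0/(2\zeta\omega_n)$, and $\det M(\infty)\ne0$.

Now follow the factors $T^{-1}-jh_k(\omega)$, where $h_k(\omega)$ are the ordered eigenvalues of $H(\omega)$. At $\omega=0$ they lie in the right half-plane. Their phases sum to zero, because the spectrum of $H(0)$ is symmetric. Each factor crosses the imaginary axis once, at $j(\tau-h_k(\omega_c))$. As $\omega\to\infty$, its real part stays bounded, and its imaginary part tends to $+\infty$ by the bound on $R$. Its final phase is therefore $\pi/2$ if $h_k(\omega_c)<\tau$, and $-3\pi/2$ otherwise.

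The factor $T^N$ contributes $-N\pi/2$. The phase of $\det M$ thus changes by $-2\pi n$ over $[0,\infty]$, and the argument principle proves the claim.

*Step 2: consequences.* A network with $\lambda_{\max}(H_c)<\tau$ is stable.

If $\lambda_{\max}(H_c)>\tau$, tie each bus $i$ to a new infinite bus of voltage $V_i$ through the susceptance $\mu S_i$. This preserves (2) and the voltage limits, and replaces $L$ by $L+\mu I$. As $\mu\to\infty$, $H_c\to0$. So $\lambda_{\max}(H_c)$ lies in $(\tau,\tau/(4\zeta^2))$ on some interval of values $\mu\ge0$. The function $\det(H_c-\tau I)$ is rational in $\mu$ and not identically zero, so (18) holds for one of these values. The resulting network has right-half-plane poles, and its gSCR has not decreased.

*Part i).* We show that the supremum of $\lambda_{\max}(H_c)$ over the class equals $\Lambda(g)$. It is at least $\Lambda(g)$ by Proposition III.2 iii), since $\|L_\pm^{-1}\|\le1/g$.

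Conversely, let $x$ be a unit vector. For $1<\alpha<\bar\alpha$, apply the functional $m_x$ of Appendix D to
$$(\alpha+1)L_\pm\succeq(\alpha-1)L_\mp+2g_0(\alpha)I.$$
This shows that the pair $\lambda_\pm=m_x(L_\pm)=1/(x^*L_\pm^{-1}x)$ lies in every $\mathcal W_\alpha$, and hence in $\mathcal R$. Thus $x^*H_cx\le\Lambda(g)$. Step 2 now gives the stability and instability claims.

For the certificate, note that Assumption 2 holds with $y_\pm=0$. At finite $\omega$, (9) can fail only if $\omega=\omega_c$ and $\Lambda(g)\ge\tau$. At $\omega=\infty$, failure requires $4\zeta^2\nu/(\tau g)\ge1$, which is excluded by $\nu/g\le\Lambda(g)<\tau$. Theorem V.1 therefore provides the multipliers.

*Part ii).* By (11), $\kappa(G)\le\delta G$. A point of $\mathcal R$ with $\lambda_+=G(1+a^2)$ and $a\ge0$ therefore has $\lambda_-\le G(1+(a+2\sqrt\delta)^2)$. The terms of $\Lambda$ that contain $\nu$ contribute between $0$ and $\nu/g$. This gives the upper bound.

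For the lower bound, $|g+\delta_gg-j|=Eg$ implies
$$Eg-\mathrm{Re}[e^{j\varphi}(g-j)]\ge\delta_gg\cos\varphi\ge\delta_gg\,m_\varphi.$$
Hence $\kappa(g)\ge\delta_gg$. Take $G=g$ and $\chi^2=\delta_gg$, and maximize over $\xi$.

*Part iii).* For $\nu\le1$ and arbitrary angles, $H_c\preceq\frac{1+\nu}{2g}I$. Now take two converters of unit capacity, each tied to an infinite bus through the susceptance $g$, with $\theta_{21}=\pi/2$. As $B_{12}\to\infty$, the matrices $gL_\pm^{-1}$ converge to the projections onto the orthogonal vectors $(1,\mp j)^\top$. Hence $\lambda_{\max}(H_c)\to(1+\nu)/(2g)$, and Step 2 gives both claims.

For equal angles, $H_c=\nu L^{-1}$. This gives the threshold $\nu/\tau$ used in Section VI.

*Part iv).* The matrix $\widetilde Y(j\omega)$ is singular, so it is never sectorial and only the gain condition of [1] can apply. Thus
$$g_{\rm GP}=\sup_\omega|T(j\omega)|\sqrt{1+\omega^2/\omega_0^2}.$$
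As $\zeta\to0$, we have $2\zeta\|T\|_\infty\to1$ and $\sup_\omega u|T(j\omega)|=O(1/\zeta)$. Hence $\tau g_{\rm GP}\to1$ in the stated limit.

Parts i) and ii) give
$$g_\star\le\max\big\{(E^2-1)^{-1/2},\ (c(\delta)+\nu)/\tau\big\}.$$
Conversely, fix $0<c'<c(\delta)$ and put $g=c'/\tau$. Then $g\to\infty$ and $\delta_g\to\delta$. By continuity of $c$, eventually $\Lambda(g)\ge c(\delta_g)/g>\tau$, and so $g_\star\ge c'/\tau$. Therefore $\tau g_\star\to c(\delta)$. ∎
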